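# The Almost Logarithmic Gain of the Multivariate Neural Network with Two Weights and Exponent p ≠ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier analysis and a Gaussian coupling are used to construct networks with two weights in $d\ge2$ variables, for the logistic or arctangent sigmoid and any positive exponent $p\ne1$. For $m^{-c}\le\varepsilon\le1/\log m$ and polynomially bounded parameters, the number of neurons needed to approximate all normalized trigonometric polynomials of degree $m$ within $\varepsilon$ has exact order $m^d\log(1/\varepsilon)/\log m$. BP networks with polynomially bounded parameters need at least a constant times $m^d$ neurons. Consequently $n$ neurons with two weights approximate Hölder functions of smoothness $r$ with uniform error $O((\log\log n/(n\log n))^{r/d})$. For parameters at most exponential in a power of $n$, this is optimal up to the factor $\log\log n$.

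## 1. Introduction

The neuron with two weights of Wang and Zhao [2] has a direction weight $w$, like a BP neuron, and a core weight $z$, like an RBF neuron. A network of $n$ such neurons computes
$$F(x)=c_0+\sum_{k=1}^n c_k\,\sigma\Big(\sum_{j=1}^d\varphi\big(w_{kj}(x_j-z_{kj})\big)-\theta_k\Big),\qquad \varphi(u)=(\operatorname{sign}u)^s|u|^p. \tag{1}$$
Here $p>0$, $s$ is an integer, and $\varphi(0)=0$. BP networks are the case $p=s=1$, $z=0$.

Univariate approximation operators for this model were studied in [1, 4]. Quan and Zhang [1] concluded that their operator is more precise than the BP operator of [3]. Their argument compares two upper estimates, so it does not decide whether the second weight improves the best possible order, or by how much.

For the classical sigmoids and smoothness $r$, the benchmark is Mhaskar's order $n^{-r/d}$ [5]; see [6, 7] for recent constructions. No method whose parameters depend continuously on the target does better [8]. For logistic BP networks, Maiorov and Meir [9] proved the lower bound $(n\log n)^{-r/d}$. Orders faster than $n^{-r/d}$ are known for specially designed activations [10] and for deeper networks [11]. We know of no such result for (1) with a classical sigmoid.

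We prove one for $d\ge2$, $p\ne1$, and both sigmoids that appear in [1]. With polynomially bounded parameters, the worst error of (1) lies between constant multiples of
$$(n\log n)^{-r/d}\quad\text{and}\quad\Big(\frac{\log\log n}{n\log n}\Big)^{r/d},$$
whereas that of BP networks is at least $c(n\log\log n)^{-r/d}$. For trigonometric polynomials, in the range of accuracy given in the abstract, our bounds for (1) match.

The core weight bends the level surfaces of a neuron. At a given resolution there are then polynomially more distinguishable neurons than degrees of freedom. Redundancy of this kind is known to save a logarithm for random or specially designed dictionaries [12, 13]. Here the dictionary is prescribed, and every target must be approximated uniformly. We take two random networks, each too small to approximate the target, and couple them so that their errors cancel. The Gaussian estimate behind the coupling adapts a method of Zhai [14].

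We use the following notation. Let $I=[-1,1]^d$, with uniform norm $\|\cdot\|_\infty$, uniform distance $\operatorname{dist}$, and $L^2$ product $\langle\cdot,\cdot\rangle$. The modulus of continuity is $\omega(f,h)$.

- $\mathcal N_n(B)$ is the set of networks (1) whose parameters are all at most $B$ in absolute value. $\mathcal B_n(B)$ is the corresponding set of BP networks.
- $\mathcal H^r$ is the unit ball of $C^{k,\alpha}(I)$, where $r=k+\alpha$ and $0<\alpha\le1$.
- $\mathcal T_m$ is the set of real functions $\sum_{|k|_\infty\le m}g_ke^{ik\cdot x}$ with $\sum|g_k|^2\le1$.

Positive constants $c,C$ depend only on $d,p$ and, where these occur, on $r,A,K$.

## 2. Construction, Approximation, and Lower Bounds of the Networks with Sigmoidal Function

Throughout, $d\ge2$, $0<p\ne1$, and $\sigma(u)$ is $1/(1+e^{-u})$ or $\pi^{-1}\arctan u$. The function $\psi=\sigma'$ is positive on $\mathbb R$ and satisfies
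$$|\psi(u+iv)|\le C(1+|u|)^{-2}\quad(|v|\le\tfrac12),\qquad \hat\psi(\lambda)=\frac{\pi\lambda}{\sinh\pi\lambda}\ \text{ or }\ e^{-|\lambda|}, \tag{2}$$
where $\hat\psi(\lambda)=\int\psi(u)e^{-i\lambda u}du$.

We often use Bernstein's approximation theorem: a function holomorphic and bounded by $H$ in a fixed complex neighborhood of a cube is within $CHe^{-cD}$, on the cube, of a polynomial of degree less than $D$ in each variable.

Let $m$ be large and $\log m\le\Lambda\le m^{c_*}$. The constant $c_*=c_*(d,p)>0$ is chosen so small that the finitely many powers of $\Lambda$ below are absorbed by the indicated powers of $m$. Put
$$M=\lceil m/\log\Lambda\rceil,\qquad m'=m\Lambda^{-d-1}\ge m^{5/6},\qquad \epsilon=\Lambda^{-17d},\qquad \gamma=\frac1{200(d+1)}.$$
The map
$$Y_t(x)=\frac{(1+tx)^p-1}{pt}=x+\frac{p-1}2tx^2+O(t^2) \tag{3}$$
acts on vectors coordinatewise. Let $\mathbb S=\{b\in S^{d-1}:\min_jb_j\ge\Lambda^{-d-2}\}$ and $\Theta=3\sqrt d+1$. Give
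$$\Omega=\mathbb S\times[-\Theta,\Theta]\times[M^{-1/2},2M^{-1/2}]$$
the uniform probability $\mathbb P$. For $\nu=(b,\theta,t)\in\Omega$ and $u\in L^2(\Omega)$, define
$$\ell_\nu(x)=b\cdot Y_t(x)-\theta,\qquad a_\nu(x)=\sqrt M\,\psi(M\ell_\nu(x)),\qquad Tu=\mathbb E[u(\nu)a_\nu].$$
Some partial derivative of $\ell_\nu$ is at least $c$ throughout $I$. Integrating (2) in that variable, or in $\theta$, gives
$$\|a_\nu\|_{L^2(I)}\le C,\qquad \sup_x\mathbb E\,a_\nu(x)^2\le C. \tag{4}$$

For $z_j=-1/t$ and $w_j=(Mb_jt^{p-1}/p)^{1/p}$, the inner sum in (1) is $M\ell_\nu$ plus a constant, whatever $s$ is. A difference quotient therefore approximates $a_\nu$ within $m^{-K}$ by a member of $\mathcal N_2(m^C)$. The network classes are invariant under coordinate reflections. Taking $t=m^{-C}$, we obtain the same approximation for $\psi(k\cdot x-\theta)$ whenever $k$ and $\theta$ are polynomially bounded in $m$.

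**Lemma 1.** *If $\|h\|_{L^2(I)}\le1$, then $\mathbb P\{|\langle h,a_\nu\rangle|\ge M^{-2\gamma}\}\le M^{-d-1/4}$.*

*Proof.* We first show that, for each $\nu$ and $0<\delta<1$,
$$\mathbb P\{\nu':\langle a_\nu,a_{\nu'}\rangle\ge\delta\}\le\Lambda^C\delta^{-5(d+1)}M^{-d-1/2}. \tag{5}$$
Let $\nu'=(b',\theta',t')$ belong to this event. By (2), the points where $|\ell_\nu|$ or $|\ell_{\nu'}|$ exceeds $H/M$ contribute at most $C/H$ to the product. Hence both functions are $O(1/(\delta M))$ on a set $E$ of measure at least $c\delta/M$.

Put $y=Y_t(x)$ and $\kappa=(p-1)(t'-t)/2$. By (3), $\ell_{\nu'}(x)=P(y)+O(1/M)$, where
$$P(y)=b'\cdot y-\theta'+\kappa\sum_jb_j'y_j^2.$$
Project $Y_t(E)$ orthogonally onto the hyperplane $b\cdot y=\theta$. Points move by $O(1/(\delta M))$. So the image has $(d-1)$-dimensional measure at least $c\delta^2$, and $P=O(1/(\delta M))$ on it. The image lies in the disc $\{\theta b+v:v\perp b,\ |v|\le2\sqrt d\}$.

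The Remez inequality [15] states that $\sup_K|P|\le C(|K|/|E'|)^2\sup_{E'}|P|$ for a quadratic polynomial and a measurable subset $E'$ of a convex body $K$. Thus all coefficients of $v\mapsto P(\theta b+v)$ are $O(\delta^{-5}/M)$.

The quadratic part gives $|\kappa|\le C\Lambda^{d+2}\delta^{-5}/M$. The linear part then gives the same bound for the component of $b'$ orthogonal to $b$, and hence for $|b-b'|$, because $b\cdot b'>0$. The constant part gives it for $|\theta-\theta'|$. Since $p\ne1$, it also holds for $|t-t'|$. As $\Omega$ has dimension $d+1$ and $\mathbb P$ has density $O(M^{1/2})$, (5) follows.

We finish by the Halász–Montgomery argument. Let $\delta=M^{-2\gamma}$. Suppose $\nu_1,\dots,\nu_k$ satisfy $|\langle h,a_{\nu_i}\rangle|\ge\delta$ and $0\le\langle a_{\nu_i},a_{\nu_j}\rangle<\delta^2/2$ for $i\ne j$. With suitable signs,
$$k^2\delta^2\le\Big\|\sum\pm a_{\nu_i}\Big\|_{L^2}^2\le Ck+k^2\delta^2/2,$$
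so $k\le C\delta^{-2}$. Take a maximal such family and apply (5), with $\delta^2/2$ in place of $\delta$, to each member. The probability in the lemma is at most $\Lambda^C\delta^{-2-10(d+1)}M^{-d-1/2}\le M^{-d-1/4}$. ∎

**Lemma 2.** *There are $N\le N_0$, with $m^d\le N_0\le Cm^d$, and $\xi:\Omega\to\mathbb R^N$, with $\mathbb E\,\xi\xi^{\mathsf T}=\mathrm{Id}$, having the following properties. If $Jv=T(v\cdot\xi)$ and $\rho_\nu=a_\nu-J\xi(\nu)$, then*
$$\sup_x\mathbb E\rho_\nu(x)^2\le\epsilon^2,\qquad \mathbb E\|\rho_\nu\|_\infty^2\le N_0\epsilon^2,\qquad \mathbb E|v\cdot\xi|^3\le\sqrt{N_0}\,M^{-\gamma}|v|^3. \tag{6}$$

*Proof.* Divide $I$ into cubes $\Delta$ of side $1/M$, with centers $x_\Delta$. In the complex $c/M$-neighborhood of $\Delta$, the function $a_\nu$ is bounded by $C\sqrt M(1+M|\ell_\nu(x_\Delta)|)^{-2}$. This bound has mean square $O(1)$.

Let $Q$ be the orthogonal projection onto piecewise polynomials of degree less than $D$ in each variable. For $D=\lceil C\log\Lambda\rceil$, Bernstein's theorem gives
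$$\mathbb E\|a_\nu-Qa_\nu\|_{L^2(\Delta)}^2\le\tau:=M^{-d}\epsilon^6. \tag{7}$$

Let $e_1,\dots,e_N$ be the orthonormal eigenfunctions of $TT^*$ with eigenvalues $\tau_i\ge\tau$. There is at least one, since $T1\ge cM^{-1/2}$. Put $\xi_i=\tau_i^{-1/2}\langle a_\nu,e_i\rangle$.

Every unit vector $e\in\operatorname{span}(e_i)\cap\ker Q$ satisfies $\mathbb E\langle a_\nu-Qa_\nu,e\rangle^2\ge\tau$. By (7) and Bessel's inequality, this intersection has dimension at most $(2M)^d$. Hence $N\le N_0:=2(2MD)^d$.

The remainder $\rho$ is obtained from $a$ by projecting off the $e_i$ in the variable $x$, so its covariance has norm at most $\tau$. Equivalently, it is obtained by projecting off the $\xi_i$ in the variable $\nu$. The latter projection commutes with linear operations in $x$ and does not increase mean squares. Therefore (7) also holds for $\rho$, and
$$\mathbb E\|\rho_\nu\|^2_{L^2(\Delta)}\le(D^d+1)\tau.$$

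Rescale $\Delta$ to the unit cube. By Cauchy's estimates and the same projection property, the $H^d$ norm of the rescaled $\rho_\nu$ has mean square $O(1)$. The Gagliardo–Nirenberg inequality $\|h\|_\infty^2\le C\|h\|_{L^2}\|h\|_{H^d}$ gives
$$\mathbb E\sup_\Delta\rho_\nu^2\le CD^{d/2}\epsilon^3\le\epsilon^2.$$
This proves the first two bounds in (6).

If $|v|=1$, then $v\cdot\xi=\tau^{-1/2}\langle h,a_\nu\rangle$ with $\|h\|_{L^2}\le1$, and $\mathbb E(v\cdot\xi)^2=1$. Lemma 1 and (4) give
$$\mathbb E|v\cdot\xi|^3\le\tau^{-1/2}M^{-2\gamma}+C\tau^{-3/2}M^{-d-1/4}\le M^{d/2-\gamma}.\qquad∎$$

Write $W_2(U,V)$ for the infimum of $(\mathbb E|U-V|^2)^{1/2}$ over all couplings. The next lemma is a variant of [14, Lemma 1.6] that permits long steps with nonzero mean.

**Lemma 3.** *Let $X\in\mathbb R^N$ have mean $\mu$, with $\mathbb E XX^{\mathsf T}=\beta\,\mathrm{Id}$ and $|X|^2\le\lambda$, where $1\le\lambda\le1/(8\beta)$. Let $X'$ be an independent copy and $G$ an independent standard Gaussian vector. Then, with an absolute constant $C$,*
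$$W_2\big(G+X,\ \mu+\sqrt{1+\beta}\,G\big)^2\le Ce^{3\lambda/2}\big(\mathbb E|X\cdot X'|^3+\beta^{3/2}\big).$$

*Proof.* We have $|\mu|^2\le\beta$ and $N\beta\le\lambda$. Let $Z=\mu+\sqrt\beta G_1$ and $Z'=\mu+\sqrt\beta G_2$, with independent standard Gaussians $G_1,G_2$.

The density of $G+X$ relative to the law of $G$ is $h_X(y)=\mathbb Ee^{X\cdot y-|X|^2/2}$, and similarly for $Z$. Gaussian integration gives
$$\mathbb E(h_X(G)-h_Z(G))^2=\sum_{l\ge0}\frac{|\mathbb EX^{\otimes l}-\mathbb EZ^{\otimes l}|^2}{l!}. \tag{8}$$
The terms $l=0,1$ vanish, and the term $l=2$ is $|\mu|^4/2\le\beta^2$. Since $|\mathbb EX^{\otimes l}|^2=\mathbb E(X\cdot X')^l$, the other terms sum to at most
$$2e^\lambda\,\mathbb E|X\cdot X'|^3+2\,\mathbb E\big[|Z\cdot Z'|^3e^{|Z\cdot Z'|}\big].$$

Now $Z\cdot Z'=|\mu|^2+\sqrt\beta\,\mu\cdot(G_1+G_2)+\beta G_1\cdot G_2$ has $L^6$ norm $O(\beta\sqrt N)=O(\sqrt{\lambda\beta})$. Also $\mathbb Ee^{2|Z\cdot Z'|}\le C$, because $\mathbb Ee^{\pm4\beta G_1\cdot G_2}=(1-16\beta^2)^{-N/2}\le C$. So the Gaussian term is $O((\lambda\beta)^{3/2})$.

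Minimizing the ratio of the two Gaussian densities gives
$$h_Z\ge(1+\beta)^{-N/2}e^{-|\mu|^2/(2\beta)}\ge e^{-(\lambda+1)/2}.$$
Relative entropy is at most the $\chi^2$ divergence. Hence the entropy of $G+X$ relative to $G+Z$ is at most $e^{(\lambda+1)/2}$ times (8). By Talagrand's inequality [16], the squared $W_2$ distance to a Gaussian of covariance $(1+\beta)\mathrm{Id}$ is at most $2(1+\beta)$ times the relative entropy. ∎

**Lemma 4.** *Let $u\in L^2(\Omega)$ be real with norm $1$. There is a linear combination $S$ of at most $Cm^d\log\Lambda/\log m$ functions $a_\nu$, with absolute sum of coefficients at most $8$, such that*
$$\|Tu-S\|_\infty\le C\epsilon\Lambda^2m^{-d/2}.$$

*Proof.* **Step 1: change of density.** Draw $\nu$ with density
$$q=\frac14\Big(1+u^2+\frac{|\xi|^2}N+\frac{\|\rho_\nu\|_\infty^2}{\mathbb E\|\rho_\nu\|_\infty^2}\Big)$$
relative to $\mathbb P$, reading $0/0$ as $1$. Then draw a sign $\varsigma$ with conditional mean $u/(2\sqrt q)\in[-1,1]$. Put $(\tilde a,\tilde\xi,\tilde\rho)=\varsigma q^{-1/2}(a_\nu,\xi,\rho_\nu)$.

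Second moments are unchanged, $\tilde a=J\tilde\xi+\tilde\rho$, and
$$\mathbb E\tilde a=\tfrac12Tu,\quad |\tilde\xi|^2\le4N_0,\quad \|\tilde\rho\|_\infty\le2\epsilon\sqrt{N_0},\quad \mathbb E|v\cdot\tilde\xi|^3\le2\sqrt{N_0}M^{-\gamma}|v|^3.$$

Take $\lambda=(\gamma/6)\log M$, $\beta=\lambda/(4N_0)$, $R=\sqrt{1+\beta}$, and $X=\sqrt\beta\,\tilde\xi$. Then $\mathbb E|X\cdot X'|^3\le\lambda^2\beta M^{-\gamma}$. With $\mu=\mathbb EX$, Lemma 3 gives
$$W_2(G+X,\ \mu+RG)\le\sqrt\beta\,M^{-\gamma/4}. \tag{9}$$

**Step 2: a short sum that is almost Gaussian.** Take independent samples indexed by $j\ge0$, and put $\Sigma_i=\sum_{j<i}R^j$. Adding an independent vector to both arguments does not increase $W_2$. Thus (9), scaling, and induction give
$$W_2\Big(G+\sum_{j<i}R^jX_j,\ \Sigma_i\mu+R^iG\Big)\le\Sigma_i\sqrt\beta\,M^{-\gamma/4}. \tag{10}$$

Let $n_1$ be the least integer with $R^{n_1}\ge1/\epsilon$. Then $n_1\le Cm^d\log\Lambda/\log m$ and $\Sigma_{n_1}\ge R^{n_1}/\beta$. The numbers $\alpha_j=R^j/\Sigma_{n_1}$, $j<n_1$, sum to $1$ and are at most $\beta$. Moreover $\kappa:=1/(\Sigma_{n_1}\sqrt\beta)\le\epsilon\sqrt\beta$.

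By (10), on an enlarged probability space,
$$\sum_j\alpha_j(\tilde\xi_j-\mathbb E\tilde\xi)+\kappa G=Z+V,\qquad \mathbb E|V|^2\le M^{-\gamma/2},$$
where $Z$ is a centered Gaussian vector. Consequently
$$\sum_j\alpha_j\tilde a_j=\tfrac12Tu+JZ+JV+\mathcal E,\qquad \mathcal E=\sum_j\alpha_j(\tilde\rho_j-\mathbb E\tilde\rho)-\kappa JG. \tag{11}$$

At a fixed $x$, the sum in $\mathcal E$ has variance at most $\beta\epsilon^2$ and independent terms bounded by $2\epsilon\sqrt{\lambda\beta}$. The Gaussian variable $JG(x)$ has variance $O(1)$, by (4) and Bessel's inequality. Bernstein's tail inequality therefore gives
$$|\mathcal E(x)|\le C\epsilon(\log m)^2N_0^{-1/2}$$
outside an event of probability $m^{-K}$, for any fixed $K$.

The Lipschitz constant of $\mathcal E$ is at most $m^C(1+|G|)$. Take a union bound over a grid of polynomially small mesh, and apply Markov's inequality to $|G|^2$ and $|V|^2$. With probability at least $3/4$,
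$$\|\mathcal E\|_\infty\le C\epsilon\Lambda^2m^{-d/2},\qquad |V|\le4M^{-\gamma/4}. \tag{12}$$

**Step 3: cancellation.** Since $Z$ and $-Z$ have the same law, we can couple two copies of the whole construction so that their vectors $Z$ are opposite. With probability at least $1/2$, both copies satisfy (12). Fix such an outcome and add the two identities (11). The terms $JZ$ cancel.

We obtain a combination $S_1$ of $2n_1$ functions $a_\nu$, with absolute sum of coefficients at most $4$, such that
$$\|Tu-S_1-Tu_1\|_\infty\le C\epsilon\Lambda^2m^{-d/2},\qquad u_1=-(V_1+V_2)\cdot\xi,\qquad \|u_1\|_{L^2}\le8M^{-\gamma/4}.$$

Repeat the construction with $u_1$, after normalization, and continue. After $k=\lceil8(d+1)/\gamma\rceil$ rounds, (4) gives $\|Tu_k\|_\infty\le CM^{-d-1}\le\epsilon m^{-d/2}$. The errors and coefficient sums of successive rounds decrease geometrically, which proves the lemma. ∎

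The next lemma is filtered back-projection in the variable $Y_t(x)$.

**Lemma 5.** *Let $g=\sum g_ke^{ik\cdot x}$, where $k\in\mathbb Z^d\cap(m',m]^d$ and $\sum|g_k|^2\le1$. There is a complex $u$ with $\|u\|_{L^2(\Omega)}\le\Lambda^{13d}m^{d/2}$ and $\|g-Tu\|_\infty\le1/m$.*

*Proof.* Fix $\chi\in C_c^\infty((-3,3)^d)$ equal to $1$ on $[-2,2]^d$, and put $h_t=\chi\cdot(g\circ Y_t^{-1})$. Then $\|h_t\|_{L^2}\le C$ and $h_t\circ Y_t=g$ on $I$.

Since $mt\le m^{2/3}$, the derivatives of order $l$ of $\chi(y)e^{ik\cdot(Y_t^{-1}(y)-y)}$ are $O_l(m^{2l/3})$. Outside $\Gamma=[m'/2,2m]^d$, the distance to each $k$ is at least $m^{5/6}/2$. Integration by parts gives, for every $K$,
$$\int_{\mathbb R^d\setminus\Gamma}|\hat h_t|=O(m^{-K}). \tag{13}$$
All directions of points of $\Gamma$ lie in $\mathbb S$.

Choose a smooth $0\le\eta\le1$, equal to $1$ on $[m'/2,2\sqrt d\,m]$ and supported in $[m'/4,4\sqrt d\,m]$, with $\eta^{(l)}=O_l(m'^{-l})$. Put $H(\lambda)=\lambda^{d-1}\eta(\lambda)/\hat\psi(\lambda/M)$. On its support $\lambda/M\le4\sqrt d\log\Lambda$, so (2) gives
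$$|H^{(l)}(\lambda)|\le C_l\Lambda^{4\pi\sqrt d}\lambda^{d-1}m'^{-l}. \tag{14}$$

Define
$$U(b,\theta,t)=(2\pi)^{-d}\sqrt M\int\hat h_t(\lambda b)H(\lambda)e^{i\lambda\theta}d\lambda.$$
Fourier inversion in polar coordinates and (13) show that, uniformly in $y$,
$$\int_{\mathbb S}\int_{\mathbb R}U(b,\theta,t)\sqrt M\,\psi(M(b\cdot y-\theta))\,d\theta\,db=h_t(y)+O(m^{-K}).$$

For $|\theta|>\Theta$ and $y\in\operatorname{supp}h_t$ we have $|\theta-b\cdot y|\ge c|\theta|$. Insert the definition of $\hat h_t$ in $U$ and integrate by parts in $\lambda$, using (14). This gives $U=O(m^{-K}\theta^{-2})$ there, so these values of $\theta$ may be discarded.

Finally, Plancherel's theorem and (14) give $\iint|U|^2d\theta\,db\le C\Lambda^{8\pi\sqrt d}m^d$. Take $u=2\Theta|\mathbb S|\,U$ and average over $t$. ∎

**Lemma 6.** *Let $g\in\mathcal T_m$ have degree at most $m_j$ in $x_j$, where $1\le m_j\le m$ are integers. For each $K$, $g$ is within $m^{-K}$ of a member of $\mathcal N_n(m^C)$ with $n\le Cm_1\cdots m_d(\log m)^d$.*

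*Proof.* Use the identity
$$e^{ik\cdot x}=\hat\psi(1)^{-1}\int\psi(k\cdot x-\theta)e^{i\theta}d\theta.$$
Truncate to $|\theta|\le m^C$, take real parts, and pass to a Riemann sum. Then $g$ is within $m^{-K}/3$ of a finite combination of functions $\psi(k\cdot x-\theta)$, $|k_j|\le m_j$, whose coefficients have absolute sum $O(m^d)$.

Divide $I$ into boxes with sides $1/m_j$. By Bernstein's theorem, each of these functions is within $m^{-K-d-1}$ of a piecewise polynomial of degree $O(\log m)$. These piecewise polynomials lie in a space of dimension $N_1\le Cm_1\cdots m_d(\log m)^d$.

Carathéodory's theorem reduces their combination to $N_1+1$ terms without increasing the absolute sum of coefficients. The corresponding combination of the $\psi(k\cdot x-\theta)$ changes by $O(m^{-K-1})$. Now replace each term by two neurons. ∎

We can now prove the upper estimates.

**Theorem 7.** *Let $d\ge2$ and $0<p\ne1$. If $m$ is large and $\log m\le\Lambda\le m^{c_*}$, then every $g\in\mathcal T_m$ is within $1/\Lambda$ of a member of $\mathcal N_n(m^C)$ with*
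$$n\le C\,m^d\,\frac{\log\Lambda}{\log m}.$$

*Proof.* Split the frequencies with $\min_j|k_j|\le m'$ into $d$ classes, according to the first index $j$ with $|k_j|\le m'$. Lemma 6 approximates each resulting polynomial within $1/m$, using $Cm^{d-1}m'(\log m)^d\le Cm^d/\log m$ neurons.

Split the other frequencies into $2^d$ orthants. After a reflection, Lemma 5 applies to each part. Apply Lemma 4 to $\operatorname{Re}u$, after normalization. The error for the real part is at most $1/m+C\epsilon\Lambda^{13d+2}=o(1/\Lambda)$. The coefficients are polynomially bounded, so each $a_\nu$ may be replaced by two neurons with polynomially bounded parameters. ∎

**Theorem 8.** *Let $d\ge2$, $0<p\ne1$, $r>0$, and $h_n=(\log\log n/(n\log n))^{1/d}$. For large $n$,*
$$\sup_{f\in\mathcal H^r}\operatorname{dist}(f,\mathcal N_n(n^C))\le Ch_n^r.$$
*Moreover, $\operatorname{dist}(f,\mathcal N_n(\infty))\le C\omega(f,h_n)$ for every continuous $f$ on $I$.*

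*Proof.* Extend $f\in\mathcal H^r$ to a $2\pi$-periodic function of comparable norm. Jackson's theorem gives trigonometric polynomials $f_j$ of degree $j$ with uniform error $O(j^{-r})$ on the torus. Let $m_1=\lceil m/(\log m)^2\rceil$.

Lemma 6 approximates $f_{m_1}$ within $O(m^{-r})$ by $O(m^d/(\log m)^d)$ neurons. The difference $f_m-f_{m_1}$ belongs to $Cm_1^{-r}\mathcal T_m$. Theorem 7 with $\Lambda=(\log m)^{2r+1}$ approximates it within $O(m^{-r})$ by $O(m^d\log\log m/\log m)$ neurons. Take $m=\lfloor c/h_n\rfloor$.

For continuous $f$, the piecewise multilinear interpolant on a grid of mesh comparable to $h_n$ has error $O(\omega(f,h_n))$ and Lipschitz constant $O(\omega(f,h_n)/h_n)$. Subtract its value at $0$ and apply the case $r=1$. ∎

For the lower estimates we use Warren's theorem [17]: $P$ real polynomials of degree at most $D$ in $k$ variables take at most $(CD(1+P/k))^k$ sign vectors. Let
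$$\mathcal G=\tfrac{2\pi}{2m+1}\mathbb Z^d\cap[-\tfrac12,\tfrac12]^d.$$

**Lemma 9.** *Let $A\ge1$, let $m$ be large, and now allow $4\le\Lambda\le m$. Let $1\le n\le m^d$. Suppose the members of a family $\mathcal F$ are bounded by $1$ on $\mathcal G$ and have Lipschitz constants at most $m(\log m)^{d+1}$. Suppose any two differ by at least $8/\Lambda$ somewhere on $\mathcal G$, and each is within $1/\Lambda$ of a member of a class $\mathcal M$.*

*(a) If $\mathcal M=\mathcal N_n(e^{m^A})$, then $\log|\mathcal F|\le Cn\log m$. For logistic $\sigma$ and integer $p$, this also holds for $\mathcal M=\mathcal N_n(\infty)$.*

*(b) If $\mathcal M=\mathcal B_n(m^A)$, then $\log|\mathcal F|\le Cn\log(\Lambda m^d(\log m)/n)$.*

*Proof.* Suppose $|v_x-f(x)|\le3/\Lambda$ for all $x\in\mathcal G$. Then $f$ is determined by the signs of the $O(\Lambda m^d)$ numbers $v_x-i/\Lambda$, where $i\in\mathbb Z$ and $|i|\le2\Lambda$. We count these sign vectors.

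(a) The arguments of $\varphi$ and $\sigma$ are bounded by $e^{Cm^A}$. Use a constant on an exponentially small interval around $0$, and Bernstein's theorem on the remaining dyadic intervals. This replaces both functions by piecewise polynomials with $m^C$ pieces of degree $m^C$, changing the network by at most $1/\Lambda$.

As in [18], apply Warren's theorem three times: to determine the pieces of $\varphi$ used on $\mathcal G$, then the pieces of $\sigma$, and then the required signs. Each step involves $m^C$ polynomials of degree $m^C$ in $O(n)$ variables. The total count is $m^{Cn}$.

For logistic $\sigma$ and integer $p$, we use the substitution of [19]. Fix the signs of all $w_{kj}(x_j-z_{kj})$ on $\mathcal G$; there are $m^{Cn}$ possibilities. At the grid point with integer index $\iota$, the argument of the $k$th neuron is $\sum_j\pm\sum_{l\le p}\alpha_{kjl}\iota_j^l-\theta_k$, with known signs. The network value is therefore a rational function of degree $m^C$, with positive denominator, in the $O(n)$ variables $c_k,e^{\alpha_{kjl}},e^{\theta_k}$. Warren's theorem again gives $m^{Cn}$.

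(b) After changing the network $F$ by $O(m^{-2})$ on $I$, we may write its neurons as $\sigma(\lambda(b\cdot y-\theta))$, with $|b|=1$, $m^{-C}\le\lambda\le m^C$, and $|\theta|\le m^C$.

Let $h=1/(m\Lambda(\log m)^{d+2})$, and let $\mu_x$ be the Gaussian measure with center $x\in\mathcal G$ and covariance $h^2\mathrm{Id}$. Its mass outside $I$ is $O(e^{-cm^2})$, while $|F|\le m^C$ everywhere. Hence $|\int F\,d\mu_x-f(x)|\le2/\Lambda$. The average of one neuron is
$$\frac1{h\sqrt{2\pi}}\int_{\mathbb R}\sigma(\lambda u)\exp\Big(-\frac{(u-b\cdot x+\theta)^2}{2h^2}\Big)du. \tag{15}$$

Both sigmoids are bounded and holomorphic in the sectors $|\arg(\pm u)|\le\pi/4$. So (15) stays bounded and holomorphic under complex changes of $(b,\theta,\lambda)$ of sizes $(ch,ch,c\lambda)$. When $|\theta|\ge\Theta$, use instead the integral of the neuron over $I$ against $\mu_x$. It differs from (15) by $O(e^{-cm^2})$ and allows changes of sizes $(c,c|\theta|,c\lambda)$.

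Using analytic charts on the sphere, we can thus cover the parameter set by $P_0\le Ch^{-d}\log m$ boxes, independent of $x$. On each box, Bernstein's theorem approximates (15) within $m^{-A-d-2}$ by a polynomial of degree $O(\log m)$ in $d+1$ coordinates.

The order of the neurons is irrelevant, so there are at most $\binom{P_0+n}{n}$ assignments of neurons to boxes. For each assignment, Warren's theorem gives at most $(C\Lambda m^d(\log m)/n)^{Cn}$ sign vectors. Since $P_0\le m^d(\Lambda\log m)^C$, the claim follows. ∎

**Theorem 10.** *Fix $A\ge1$.*

*(i) Let $m$ be large and $\log m\le\Lambda\le m$. If every $g\in\mathcal T_m$ is within $1/\Lambda$ of a member of $\mathcal N_n(e^{m^A})$, then $n\ge cm^d\log\Lambda/\log m$. If the same holds for $\mathcal B_n(m^A)$, then $n\ge cm^d$.*

*(ii) For $r>0$ and large $n$,*
$$\sup_{f\in\mathcal H^r}\operatorname{dist}(f,\mathcal N_n(e^{n^A}))\ge\frac c{(n\log n)^{r/d}},\qquad \sup_{f\in\mathcal H^r}\operatorname{dist}(f,\mathcal B_n(n^A))\ge\frac c{(n\log\log n)^{r/d}}.$$

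*For logistic $\sigma$ and integer $p$, the bounds for $\mathcal N_n$ hold with unrestricted parameters.*

*Proof.* (i) We may assume $n\le m^d$. Prescribe values in $(8/\Lambda)\mathbb Z\cap[0,1]$ on $\mathcal G$, and zero on the rest of the periodic grid of $(2m+1)^d$ points. Let $\mathcal F$ consist of the trigonometric interpolants.

They belong to $\mathcal T_m$ by the discrete Parseval identity. Their Lipschitz constants are $O(m(\log m)^d)$, by the bound on the Lebesgue constant and Bernstein's inequality for derivatives. Also $\log|\mathcal F|\ge cm^d\log\Lambda$.

Lemma 9(a) gives the first assertion. With $y=m^d/n$, Lemma 9(b) gives $y\log\Lambda\le C(\log\Lambda+\log y)$, so $y\le C$.

(ii) Let $\mathcal F$ consist of all signed sums of disjoint smooth bumps of height $1$ and width $1/m$ centered on $\mathcal G$. Then $c_1m^{-r}\mathcal F\subset\mathcal H^r$ and $\log|\mathcal F|\ge cm^d$.

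Suppose $n\le m^d$ and the worst error is less than $c_1m^{-r}/4$. Rescale and apply Lemma 9 with $\Lambda=4$ and a larger $A$. In the two cases we get, respectively,
$$m^d\le Cn\log m,\qquad m^d\le Cn\log(4m^d(\log m)/n).$$
For a large constant $C'$ and large $n$, the first inequality fails at $m=\lceil C'(n\log n)^{1/d}\rceil$, and the second fails at $m=\lceil C'(n\log\log n)^{1/d}\rceil$. ∎

**Remark 11.** The construction in [1] is univariate, and its neurons share one pair $(w,z)$. Networks (1) of that form gain nothing over $n^{-r}$. Indeed, the derivative of $\sum c_k\sigma(u-\theta_k)$ is a rational function of $u$ or $e^u$ of degree at most $2n$. The network thus has $O(n)$ intervals of monotonicity and cannot follow $Cn$ alternating bumps of height $cn^{-r}$. See [20] for univariate sharpness results for BP networks.

**Remark 12.** Theorems 7 and 8 hold for every integer $s$, because the cores of the constructed neurons lie outside the cube. The assumption $p\ne1$ enters only in Lemma 1, where it lets the position of the core change the curvature of the level surface.

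## 3. Conclusions

For $d\ge2$, $p\ne1$, and the logistic or arctangent sigmoid, the network with two weights has a strictly better worst-case order on Hölder classes than the BP network, when both have polynomially bounded parameters. Theorems 7 and 10 determine, up to constants, how many of its neurons trigonometric polynomials require at accuracies between $m^{-c_*}$ and $1/\log m$.

On Hölder classes, a factor $(\log\log n)^{r/d}$ remains between our upper and lower bounds. We have not treated $p=1$ with even $s$, and our BP lower bound does not cover unrestricted parameters.

## References

[1] Z. Quan and Z. Zhang, "The construction and approximation of the neural network with two weights," *Journal of Applied Mathematics*, Article ID 892653, 2014.

[2] S. Wang and X. Zhao, "Biomimetic pattern recognition theory and its applications," *Chinese Journal of Electronics*, vol. 13, 2004.

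[3] Z. X. Chen, F. L. Cao, and J. W. Zhao, "The construction and approximation of some neural networks operators," *Applied Mathematics: A Journal of Chinese Universities*, vol. 27, 2012.

[4] Z. Zhang, K. Liu, L. Zhu, and Y. Chen, "The new approximation operators with sigmoidal functions," *Journal of Applied Mathematics and Computing*, vol. 42, 2013.

[5] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Computation*, vol. 8, 1996.

[6] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

[7] J. Li, T. Mao, and J. Xu, "Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations," arXiv:2608.18520, 2026.

[8] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.

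[9] V. E. Maiorov and R. Meir, "On the near optimality of the stochastic approximation of smooth functions by neural networks," *Advances in Computational Mathematics*, vol. 13, 2000.

[10] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, vol. 25, 1999.

[11] Z. Shen, H. Yang, and S. Zhang, "Optimal approximation rate of ReLU networks in terms of width and depth," *Journal de Mathématiques Pures et Appliquées*, vol. 157, 2022.

[12] R. Venkataramanan, A. Joseph, and S. Tatikonda, "Lossy compression via sparse linear regression: performance under minimum-distance encoding," *IEEE Transactions on Information Theory*, vol. 60, 2014.

[13] R. Mulayoff and T. Michaeli, "On the minimal overcompleteness allowing universal sparse representation," arXiv:1804.04897.

[14] A. Zhai, "A high-dimensional CLT in $W_2$ distance with near optimal convergence rate," *Probability Theory and Related Fields*, vol. 170, 2018.

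[15] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Mathematics of the USSR-Izvestiya*, vol. 7, 1973.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, 1996.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968.

[18] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, 1998.

[19] P. L. Bartlett and R. C. Williamson, "The VC dimension and pseudodimension of two-layer neural networks with discrete inputs," *Neural Computation*, vol. 8, 1996.

[20] S. Goebbels, "On sharpness of error bounds for single hidden layer feedforward neural networks," arXiv:1811.05199.
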